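# The Price of Worst-Client Fairness in Personalized Decentralized Learning: A Three-Halves Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clients that couple their personalized models over a graph hope to need fewer samples than they would alone. We determine how much they can save when the non-convex objective also protects the worst-off clients. Let $P$ be the proximal operator of the graph regularizer and let $\tau=n^{-1}\operatorname{tr}P^{3/2}$. On every graph, a filtered prox-linear method reaches Moreau-envelope stationarity $\epsilon$ with $\tilde O(\tau L\Delta\sigma^2\epsilon^{-4})$ samples per client and $O(L\Delta\epsilon^{-2})$ synchronizations, whenever estimating loss values is not the bottleneck. We prove a matching lower bound, up to powers of $\log n$, on a class of networks that includes all expanders and all vertex-transitive graphs. It holds for all randomized algorithms with unlimited communication, for every fairness weight in $(0,1]$, and for both the worst-client risk and CVaR. Fairness therefore has a polynomial price: there are networks on which the objective without fairness has linear speedup $n$, while no algorithm for the fair objective exceeds $\tilde O(n^{3/4})$.

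## I. Introduction

When $n$ clients train one shared model, averaging their gradients divides each client's sample requirement by $n$. When they train unrelated models, nothing is saved. Graph-regularized personalization lies between these cases, and its gain should depend on the network and on the coupling strength.

Tharakan and Fischione [1] combined this form of personalization with the agnostic fairness criterion of [2], and asked how fair learning can be when communication is scarce. Their algorithm DMFL-SQ converges at rate $O(T^{-1/2})$, which suggests that fairness comes at no cost. However, the noise term in their bound is that of a client working alone, and no lower bound accompanies it. This leaves a basic question open: ***how much of the benefit of collaboration survives when the objective is fair?***

We show that the optimal speedup is $n/\operatorname{tr}P^{3/2}$. The exponent has a simple explanation. In a graph mode of stiffness $\kappa$, a gradient error of size $\sqrt\kappa\,\epsilon$ is harmless. This accuracy takes $\kappa$ times fewer samples than accuracy $\epsilon$, and the estimate stays valid for $\sqrt\kappa$ steps.

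The difficult part is to show that larger errors cannot be tolerated. Without fairness they can, because the coupling averages out errors of opposite signs. A worst-client term acts as a rectifier. It converts forces that would have cancelled into a common drift. Predicting that drift is a nonsmooth functional estimation problem, for which pooling clients is of little help.

### A. Related Work

The closest result is due to Wang, Wang, Kolar and Srebro [3]. For convex graph-regularized learning without fairness, they bound the sample complexity by the trace of the first power of a Laplacian resolvent. Dinh et al. [4] analyze federated algorithms for Laplacian regularization. Lower bounds for convex personalized learning appear in [5]–[7].

For fair objectives, [8] and [9] study communication-efficient and decentralized training of a shared model. Stochastic prox-linear methods are analyzed in [10], [11], and [12] proves lower bounds for general nonconvex–concave problems. These works do not determine the dependence on a personalization graph.

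**Table I: Literature review**

| | Personalized | Fair | Non-convex | Gain from the graph | Matching lower bound |
|---|---|---|---|---|---|
| [3] | ✓ | | | ✓ | |
| [1] | ✓ | ✓ | ✓ | | |
| This paper | ✓ | ✓ | ✓ | ✓ | ✓ |

Our lower bound borrows sequentially hidden coordinates from [13], [14] and moment-matching priors from [15], [16]. Its graph partition combines heat-kernel truncation [17], correlated sampling [18], and the idea behind expander decompositions [19].

### B. Contributions and Organization

- **Algorithm.** Theorem 1 multiplies the leading noise term of [1] by $\tilde O(\tau)$, where $\tau\in[1/n,1]$. It holds on every graph and needs no bound on the gradients.
- **Lower bound.** Theorem 2, the main result, shows that this factor is optimal on balanced networks.
- **Price of fairness.** Corollary 2 gives a polynomial separation between zero and positive fairness weight, which no amount of communication removes.

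Section II states the model and Section III the algorithm. Sections IV and V give the upper and lower bounds. Section VI evaluates them on specific networks, and Section VII concludes. Proofs are in the appendices.

## II. System Model and Problem Formulation

There are $n\ge2$ clients on a connected undirected weighted graph with Laplacian $L_{\mathcal G}$. Client $i$ holds $w_i\in\mathbb R^d$, and $n\times n$ matrices act on the client index of $\mathbf w=(w_i)_i$. The objective of [1] is

$$
\mathcal L(\mathbf w)=\sum_iF_i(w_i)+\frac\alpha2\langle\mathbf w,L_{\mathcal G}\mathbf w\rangle+\rho\max_{\lambda\in\Lambda}\sum_i\lambda_iF_i(w_i).
$$

Here $\alpha>0$, $\Lambda$ is a nonempty compact subset of the probability simplex, and we take $\rho\in[0,1]$.

### A. Assumptions

**Assumption 1 (Smoothness and gap).** Each $F_i$ is $L$-smooth, and the given initial point satisfies $\mathcal L(\mathbf w^0)-\inf\mathcal L\le n\Delta$.

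**Assumption 2 (Samples).** In each iteration, each client queries one point. It receives unbiased estimates of its loss and gradient there, with variances at most $\sigma_0^2$ and $\sigma^2$. Each query uses a fresh independent sample.

The objective is $2L$-weakly convex [1, Lemma 1]. Fix $\mu=1/(4L)$ and let $\mathcal L_\mu$ be the Moreau envelope. Its gradient $(\mathbf w-\operatorname{prox}_{\mu\mathcal L}\mathbf w)/\mu$ is a subgradient of $\mathcal L$ at the proximal point [1, Lemma 3]. As in [1], stationarity is measured by
$$\mathcal S(\mathbf w)=n^{-1}\|\nabla\mathcal L_\mu(\mathbf w)\|^2 .$$

Let $T^\star(\epsilon)$ be the least number of iterations in which some algorithm guarantees $\mathbb E\,\mathcal S(\widehat{\mathbf w})\le\epsilon^2$ for all such instances, in all dimensions. Algorithms may be randomized, and each query may depend on the entire past of all clients. Define

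$$
\tau_p=\frac1n\operatorname{tr}(I+\mu\alpha L_{\mathcal G})^{-p},\qquad \tau=\tau_{3/2},\qquad \ell=\ln(2n).
$$

Throughout, $C$ and $c$ denote positive absolute constants, $\|x\|_M^2=\langle x,Mx\rangle$, and $P(i,S)=\sum_{j\in S}P_{ij}$.

The lower bound uses two further notions.

- A **box class** is a set $\Lambda=\{\lambda:\sum_i\lambda_i=1,\ \underline\lambda_i\le\lambda_i\le\overline\lambda_i\}$, where $0\le\underline\lambda_i<\overline\lambda_i\le1$ and $\sum\underline\lambda_i<1<\sum\overline\lambda_i$. Examples are the full simplex and CVaR at every nontrivial level.
- The **imbalance** $\varkappa\ge1$ is the least number such that $(e^{-\varkappa tL_{\mathcal G}})_{ii}\le\varkappa(e^{-tL_{\mathcal G}})_{jj}$ for all $i,j$ and $t>0$. Vertex-transitive graphs have $\varkappa=1$. The eigenvector expansion gives $\varkappa\le\lambda_{\max}(L_{\mathcal G})/\lambda_2(L_{\mathcal G})$ on every graph, so expanders have $\varkappa=O(1)$.

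## III. Filtered Prox-Linear Algorithm

Let $P=(I+\mu\alpha L_{\mathcal G})^{-1}$. The algorithm uses momentum with a matrix coefficient, so that stiffer graph modes are averaged over longer windows.

It also uses the following standard *robust mean* [20]. Split the batch into $2m+1$ nearly equal groups, where $m=\lceil\log_2n\rceil$. Return the group mean at which a ball containing $m+1$ group means has the smallest radius.

**Algorithm 1.** For $k=0,\dots,K-1$:

1. Client $i$ draws $b$ samples at $w_i^k$, or $Kb$ samples if $k=0$. It forms the mean gradient $\bar g_i^k$ and the robust means $\hat g_i^k,\hat f_i^k$ of the gradients and losses.
2. Set $\mathbf m^0=\bar{\mathbf g}^0$, and for $k\ge1$ set $\mathbf m^k=(I-P^{1/2})\mathbf m^{k-1}+P^{1/2}\bar{\mathbf g}^k$.
3. Let $\mathbf w^{k+1}$ minimize $\Phi_k(\mathbf w)+\frac1{2\mu}\|\mathbf w-\mathbf w^k\|^2$, where
$$
\Phi_k(\mathbf w)=\langle\mathbf m^k,\mathbf w-\mathbf w^k\rangle+\frac\alpha2\langle\mathbf w,L_{\mathcal G}\mathbf w\rangle+\rho\max_{\lambda\in\Lambda}\sum_i\lambda_i\big(\hat f_i^k+\langle\hat g_i^k,w_i-w_i^k\rangle\big).
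$$

Output one of $\mathbf w^1,\dots,\mathbf w^K$ uniformly at random.

**Communication accounting.** Each client uses at most $2Kb$ samples. Steps 2 and 3 can be performed by one collection and one broadcast along a spanning tree. Each link then carries $O(nK)$ model-sized vectors in total, whatever the noise level. We do not optimize message sizes.

## IV. Convergence Analysis

### A. Technical Lemmas

In these lemmas and in Appendix A, divide the objective by $4L$, so that $L=1/4$ and $\mu=1$. Write $\nabla F=(\nabla F_i)_i$, $\mathbf e^k=\mathbf m^k-\nabla F(\mathbf w^k)$, and $\boldsymbol\delta^k=\mathbf w^{k+1}-\mathbf w^k$.

**Lemma 1 (Tracking).**
$$
\sum_{k<K}\mathbb E\|\mathbf e^k\|_P^2\le\frac1{16}\sum_{k<K}\mathbb E\|\boldsymbol\delta^k\|^2+\frac{n\sigma^2}b\Big(K\tau+\frac1K\Big).
$$

**Lemma 2 (One step).** Define
$$
\mathcal E_k=\|\mathbf e^k\|_P^2+2\rho\max_i|\hat f_i^k-F_i(w_i^k)|+4\rho\max_i\|\hat g_i^k-\nabla F_i(w_i^k)\|^2 .
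$$
Then
$$
\mathcal L(\mathbf w^{k+1})+\tfrac38\|\boldsymbol\delta^k\|^2\le\mathcal L(\mathbf w^k)+\mathcal E_k,\qquad n\mathcal S(\mathbf w^{k+1})\le C(\|\boldsymbol\delta^k\|^2+\mathcal E_k).
$$

### B. Convergence Rate

**Theorem 1 (Upper bound).** For every graph, every $\Lambda$, and $b\ge C\ell$, Algorithm 1 satisfies
$$
\mathbb E\,\mathcal S(\widehat{\mathbf w})\le C\left[\frac{L\Delta}K+\frac{\sigma^2}b\Big(\tau+\frac1{K^2}+\frac{\rho\ell}n\Big)+\frac{\rho L\sigma_0}n\sqrt{\frac\ell b}\right].
$$
Hence, if $\epsilon^2\le\tau\min\{L\Delta,\sigma^2\}$, then $K=O(L\Delta/\epsilon^2)$ synchronizations suffice, and
$$
T^\star(\epsilon)\le C\ell\,\frac{L\Delta}{\epsilon^2}\left(\frac{\tau\sigma^2}{\epsilon^2}+\frac{\rho^2L^2\sigma_0^2}{n^2\epsilon^4}\right).
$$

*Proof.* See Appendix A.

## V. Lower Bound

### A. Cells of the Network

Set $q=2\lceil C_0\varkappa^4\ell\rceil$, where $C_0$ is large compared with the other absolute constants in the construction. We build $q^{45}$-smooth losses with gradient variance $\sigma_1^2$, and rescale them at the end.

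In the construction and in Appendices B–E, the regularizer is $\frac12\langle\mathbf w,Q\mathbf w\rangle$, and
$$
Q=q^{45}\alpha L_{\mathcal G}/L,\qquad M=I+Q,\qquad P_t=(I+tQ)^{-1},\qquad P=P_1 .
$$
Each $P_t$ is symmetric and stochastic. For $t\le1$, we have $P\ge tP_t$ entrywise, because $tP_t=\int_0^\infty e^{-r/t}e^{-rQ}dr$.

For a coloring $f$ of the clients, let $\operatorname{cut}_t(f)=\sum_{i,j}(P_t)_{ij}\mathbf 1\{f(i)\ne f(j)\}$. This is a sum of quadratic forms of $I-P_t$, so it is nondecreasing in $t$.

**Lemma 3 (Cells).** There are $\beta\in(0,1]$, $s\ge1$, and a partition into cells $S_k$ of size at most $s$ with the following properties. Here $k(i)$ is the cell of client $i$.

- (a) $\beta^{3/2}/s\ge q^{-C}\tau$.
- (b) $P(i,S_k)\le q^{18}\beta$ for all $i,k$.
- (c) $\operatorname{cut}_\beta(k(\cdot))\le q^{-8}n$.
- (d) Given any coloring $f$, choose a most frequent color in each cell. At most $3q^9\operatorname{cut}_\beta(f)$ clients differ from their cell's color.

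*Proof.* See Appendix B.

### B. The Hard Instance

The instance has stages $t=0,\dots,N-1$. At stage $t$, cell $k$ feels a hidden force $a\theta_{tk}$. Client $i$ can advance only if a *readout* of its model has the signs of a *password* $b_{ti}\in\{\pm1\}^q$. The stages are drawn independently. There are two cases.

**Soft case: $\beta>q^{-100}$.** Set $a=q/\beta$. Each model contains a vector $v=(y_k)_k$ with $y_k\in\mathbb R^q$. Draw the $\theta_{tk}$ independently and uniformly from $\{\pm1\}^q$. The readout is $\operatorname{out}_i(v)=y_{k(i)}$, and $b_{ti}=\theta_{t,k(i)}$.

**Stiff case: $\beta\le q^{-100}$.** Set $a=q^8\beta^{-1/2}$ and $\vartheta=q^{-4}\beta^{1/2}$, so that $a\vartheta=q^4$. Now $v=((y_k)_k,z)$, with $y_k\in\mathbb R$ and $z\in\mathbb R^q$. By (b), there are at least $q^{82}$ cells.

Let $\lambda^0$ be the midpoint of an edge of $\Lambda$. Exactly two of its coordinates, $o_1$ and $o_2$, lie strictly between their bounds. Pick any third client $o_3$, and call these three clients *special*.

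By Cai and Low [16, Lemma 1] and Bernstein's theorem, there are symmetric probability measures $\nu_\pm$ on $[-1,1]$ whose first $q$ moments agree and whose first absolute moments differ by at least $c/q$. Thus $\int\theta_+\,d\nu_\pm=m\pm m'$ for some $m$ and some $m'\ge c/q$.

Assign each cell a group $l(k)\in[q]$, and define
$$Z_{il}(\theta)=\sum_{k:\,l(k)=l}P(i,S_k)(\theta_k)_+ .$$
By (b), $\sum_kP(i,S_k)^2\le q^{-82}$. Hoeffding's inequality and a union bound therefore allow us to fix groups with $|\sum_{k:l(k)=l}P(i,S_k)-1/q|\le q^{-4}$ for all $i,l$.

Draw $b_t$ uniformly from $\{\pm1\}^q$. Then draw $\theta_{tk}\sim\nu_{b_{t,l(k)}}$ independently, except that $\theta_{tk}=0$ on cells containing a special client. By Hoeffding's inequality again, the event
$$
b_{tl}\big(Z_{il}(\theta_t)-m/q\big)\ge q^{-3}\quad\text{for all }i,l \tag{1}
$$
has probability at least $1-e^{-q}$ given $b_t$. Condition the law of $\theta_t$ given $b_t$ on this event. Set
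$$
b_{ti}=b_t,\qquad \operatorname{out}_i(v)=z-q^3m\mathbf 1,\qquad c_i(v)=y_{k(i)}-\vartheta z_{l(k(i))}.
$$

In both cases, (a) gives
$$a^3s\le q^C/\tau. \tag{2}$$

**The chain.** Fix smooth scalar functions as follows.

- $\gamma$ is nonincreasing on $[0,\infty)$, with $\gamma(0)=1$ and $\gamma=0$ on $[1/8,\infty)$.
- $\chi=q^{44}\chi_0$, where $\chi_0=0$ on $[-\frac14,\frac14]$, $0\le\chi_0'\le1$, and $\chi_0'(x)=1$ for $|x|\ge\frac12$.
- $\psi(0)=0$, and $\psi'\ge0$ has compact support and equals $8$ on $[-\frac12,\frac12]$.
- $\varsigma$ has compact support, $|\varsigma'|\le1$, and $\varsigma(x)=x$ on $[-3,3]$.

The gate $\Gamma(X)=\gamma(\sum_j(1-X_j)_+^3)$ equals $1$ if all $X_j\ge1$. It vanishes, together with its gradient, if some $X_j\le1/2$. For $x\in\mathbb R^N$, put
$$X=x/a,\qquad\Omega_0=1,\qquad \Omega_t=\Gamma(X_1,\dots,X_t),\qquad\omega_t=\Omega_t-\Omega_{t+1}.$$
Then $\omega_t\ge0$ and $\sum_t\omega_t\le1$. With $\varsigma$ and the product $\odot$ acting coordinatewise, define
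$$
U_{ti}=\underbrace{a^2\langle\theta_{t,k(i)},\varsigma(y_{k(i)}/a)\rangle}_{\text{key}}+\underbrace{\Gamma\big(b_{ti}\odot\operatorname{out}_i(v)\big)\psi(x_{t+1})}_{\text{lock}},\qquad
h_i=\sum_{t=1}^N\chi(x_t)+\sum_{t=0}^{N-1}\omega_tU_{ti}.
$$

A model is $w_i=w_i^0+u$, where $u=(\xi_0,\xi_1,\dots,\xi_N,v)$, $\xi_0\in\mathbb R$, and $\xi_t\in\mathbb R^{d_0}$ for $t\ge1$. The variable $x_t$ is coordinate $J_t$ of $\xi_t$, for independent uniform hidden indices $J_t$. Set
$$
f_i(u)=\mathsf q(u)-\zeta(u)h_i(x,v),\qquad \mathsf q(u)=\frac{\|\xi\|^2}{2a}+\frac{\|v\|^2}2,\qquad \zeta(u)=\gamma\big((\|u\|/R-1)_+^3\big).
$$

**The losses.** Put $\varpi_i=1+\rho\lambda_i^0$ and $F_i(w_i^0+u)=f_i(u)/\varpi_i+A_i(u)$, with affine functions $A_i$ chosen as follows.

- In the soft case, $A_i\equiv Gi$, and $\lambda^0$ is the unique maximizer of $\sum_i i\lambda_i$ over $\Lambda$.
- In the stiff case, let $\iota_i=1$ if $\lambda_i^0=\underline\lambda_i$, and $\iota_i=-1$ if $\lambda_i^0=\overline\lambda_i$. Set $A_i=\iota_iGc_i$ for nonspecial $i$, and
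$$A_{o_1}=0,\qquad A_{o_2}=G\xi_0,\qquad A_{o_3}=-\iota_{o_3}G^2-\varpi_{o_3}^{-1}\sum_{i\ne o_3}\varpi_iA_i .$$

In both cases, $\lambda^0$ maximizes $\sum_i\lambda_iA_i(0)$, and $\sum_i\varpi_i\nabla A_i=0$. Since the graph is connected, we can choose $\mathbf w^0$ with $(Q\mathbf w^0)_i=-\varpi_i\nabla A_i$. This choice does not depend on the hidden variables, and it gives
$$
\mathcal L(\mathbf w^0+\mathbf u)=\text{const}+\sum_if_i(u_i)+\tfrac12\langle\mathbf u,Q\mathbf u\rangle+\rho\max_{\lambda\in\Lambda}\sum_i(\lambda_i-\lambda_i^0)F_i . \tag{3}
$$
The parameters $R,d_0,G$ are taken sufficiently large, in that order.

**The samples.** Put $\nu=\sigma_1/(qa)$, $p=q/\sigma_1^2$, and $T_0=\lfloor\nu^2/(qs)\rfloor$. We assume $T_0\ge1$ and $N\ge a$. Note that $pT_0\le1$.

To answer a query, add fresh independent $\mathcal N(0,\nu^2)$ noise to every entry of $\theta$. Multiply all lock terms by $B/p$, with a fresh $B\sim\text{Bernoulli}(p)$. Return the value and gradient of the resulting version of $F_i$.

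### C. Technical Lemmas and the Main Theorem

**Lemma 4 (Admissibility).** The losses are $q^{45}$-smooth, and the initial gap is at most $nNq^{88}a$. The samples are unbiased, with gradient variance at most $\sigma_1^2$ and loss variance at most $a^2\sigma_1^2$.

**Lemma 5 (Fairness acts as one-sided constraints).** There is $R_0$, independent of $R,d_0,G$ and the hidden variables, with the following property. Suppose $\mathcal L$ has a subgradient of norm at most $q^{-23}\sqrt n$ at $\mathbf w^0+\mathbf u$. Then $\|\mathbf u\|\le R_0$, and
$$
\mathbf X=P_a(\nabla_xh+\mathbf r_x),\qquad M\mathbf v=\nabla_vh+\mathbf r_v-(\pi_i\nabla c_i)_i, \tag{4}
$$
where $\|\mathbf r\|\le2q^{-23}\sqrt n$ and $\pi_i\ge0$. The multiplier term is absent in the soft case and at special clients. At all other clients,
$$c_i(v_i)\le1/a,\qquad \pi_ic_i(v_i)\ge-1. \tag{5}$$

**Lemma 6 (No early stationary point).** At any point as in Lemma 5, more than $16q^{-46}n$ clients have $X_{iN}>1/2$.

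**Lemma 7 (Slow discovery).** Run any algorithm for at most $NT_0/2$ iterations. With probability at least $1/4$, every block of its output satisfies $\|\hat u_i\|>2R$ or $|\hat x_{iN}|\le1/4$.

**Theorem 2 (Lower bound).** Let $\Lambda$ be a box class and $\rho\in(0,1]$. If
$$
\epsilon^2\le(\varkappa\ell)^{-C}\min\big\{\tau L\Delta,\ \tau\sigma^2,\ \tau^{2/3}L^2\sigma_0^2/\sigma^2\big\}, \tag{6}
$$
then
$$T^\star(\epsilon)\ge(\varkappa\ell)^{-C}\,\tau\,\frac{L\Delta\sigma^2}{\epsilon^4}.$$

*Proof.* See Appendices C–E.

## VI. Consequences for Specific Networks

In this section $\varkappa\le\operatorname{polylog}n$, and tildes hide only powers of $\log n$. Combining the two theorems gives the following.

**Corollary 1 (Three-halves law).** Under the hypotheses of Theorem 2, if $\epsilon\ge\rho L\sigma_0/(\sigma n\sqrt\tau)$, then
$$
T^\star(\epsilon)=\tilde\Theta\left(\frac{\operatorname{tr}(I+\mu\alpha L_{\mathcal G})^{-3/2}}n\cdot\frac{L\Delta\sigma^2}{\epsilon^4}\right).
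$$

When $L,\Delta,\sigma,\sigma_0$ are of order one, this covers $\rho/(n\sqrt\tau)\lesssim\epsilon\le\sqrt\tau/\operatorname{polylog}n$.

**Remark on uncharged loss estimates.** The analysis in [1] assumes a selection accuracy and does not charge for the samples that deliver it. Suppose, similarly, that each query also returns the loss with an arbitrary error of at most $\eta=cn\epsilon^2/L$. Then, for large $n$, the same law holds for *all* $\epsilon$ satisfying (6).

Indeed, the last term in Theorem 1 becomes $\rho L\eta/n$. For the lower bound, return the loss with all $U_{ti}$ deleted. This depends on the hidden variables only through the terms $\chi(x_t)$, so the proof of Lemma 7 is unchanged. The error is at most $Cqa^2$, which becomes at most $q^Cn^{2/3}\epsilon^2/L\le\eta$ after rescaling.

To isolate the cost of fairness, we compare with ordinary mini-batch proximal gradient descent. We make no optimality claim for this baseline, so the comparison bounds the cost from below.

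**Proposition 1 (Baseline).** If $\rho=0$ and $\epsilon^2\le\min\{L\Delta,\tau_2\sigma^2\}$, then $T^\star(\epsilon)\le C\tau_2L\Delta\sigma^2/\epsilon^4$.

Let $\kappa=1+\mu\alpha\lambda_{\max}(L_{\mathcal G})$. On expanders, $\tau_p\asymp1/n+\kappa^{-p}$. On a torus of fixed dimension $D$, summing over Fourier modes gives $\tau_p=\tilde\Theta(1/n+\kappa^{-\min\{p,D/2\}})$.

**Table II: Speedup over $L\Delta\sigma^2/\epsilon^4$, capped at $n$, up to logarithms**

| Network | Achievable with $\rho=0$ | Optimal with $\rho>0$ |
|---|---|---|
| Ring | $\kappa^{1/2}$ | $\kappa^{1/2}$ |
| Torus, $D=2,3$ | $\kappa^{D/2}$ | $\kappa^{D/2}$ |
| Torus, $D\ge4$ | $\kappa^2$ | $\kappa^{3/2}$ |
| Expander or complete graph | $\kappa^2$ | $\kappa^{3/2}$ |

**Corollary 2 (Polynomial price of fairness).** On an expander with $\kappa\asymp\sqrt n$, for all sufficiently small $\epsilon$, the objective with $\rho=0$ admits speedup $\Omega(n)$. For every box class and every $\rho\in(0,1]$, no algorithm has speedup above $\tilde O(n^{3/4})$.

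## VII. Conclusion

On balanced networks, the benefit of collaboration under worst-client or CVaR fairness is governed by $\operatorname{tr}P^{3/2}$. Infrequent synchronization attains this benefit, and more communication cannot increase it.

The result has limits. The exponent of $\log n$ is large and has not been optimized. The hard losses are high-dimensional and have large gradients, their initial models are far from consensus, and their individual samples are not uniformly smooth. Stronger assumptions may therefore allow larger speedups. We also do not settle highly unbalanced graphs, or the range in which estimating loss values may dominate the cost.

## Appendix A: Proof of Theorem 1 and Proposition 1

### A. Proof of Lemma 1

Let $\mathbf d^k=\nabla F(\mathbf w^k)-\nabla F(\mathbf w^{k-1})$ and $\mathbf n^k=\bar{\mathbf g}^k-\nabla F(\mathbf w^k)$. Then
$$\mathbf e^k=(I-P^{1/2})(\mathbf e^{k-1}-\mathbf d^k)+P^{1/2}\mathbf n^k .$$
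Project onto a unit eigenvector of $P^{1/2}$ with eigenvalue $r\in(0,1]$. Let $E_k$ and $D_k$ be the second moments of the projections of $\mathbf e^k$ and $\mathbf d^k$.

The projected noise is conditionally centered. By independence across clients, its variance is at most $\sigma^2/b$. Convexity of the squared norm gives the usual momentum recursion
$$E_k\le(1-r)E_{k-1}+D_k/r+r^2\sigma^2/b,\qquad E_0\le\sigma^2/(Kb).$$
Hence $r^2\sum_kE_k\le E_0+\sum_kD_k+Kr^3\sigma^2/b$. Sum over an orthonormal eigenbasis, and use $\|\mathbf d^k\|\le\|\boldsymbol\delta^{k-1}\|/4$. ∎

### B. Proof of Lemma 2

Let $\eta_0$ and $\eta_1$ be the largest errors of the $\hat f_i^k$ and $\hat g_i^k$. Smoothness and the inequality $\eta_1r\le2\eta_1^2+r^2/8$ give
$$
\Big|\Phi_k(\mathbf w)+\sum_iF_i(w_i^k)-\mathcal L(\mathbf w)-\langle\mathbf e^k,\mathbf w-\mathbf w^k\rangle\Big|\le\tfrac38\|\mathbf w-\mathbf w^k\|^2+\rho(\eta_0+2\eta_1^2).
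$$
The subproblem is $1$-strongly convex in the norm $\|\cdot\|_{P^{-1}}\ge\|\cdot\|$. Also, $\langle\mathbf e,\mathbf y\rangle\le\|\mathbf e\|_P^2+\frac14\|\mathbf y\|_{P^{-1}}^2$. Therefore, for every $\mathbf u$,
$$
\mathcal L(\mathbf w^{k+1})+\tfrac18\|\boldsymbol\delta^k\|^2+\tfrac14\|\mathbf u-\mathbf w^{k+1}\|^2\le\mathcal L(\mathbf u)+\tfrac78\|\mathbf u-\mathbf w^k\|^2+\mathcal E_k .
$$
Taking $\mathbf u=\mathbf w^k$ proves the first claim.

Next take $\mathbf u=\operatorname{prox}_{\mathcal L}\mathbf w^{k+1}$, and let $r=\|\mathbf u-\mathbf w^{k+1}\|$. The proximal objective is $\frac12$-strongly convex, so $\mathcal L(\mathbf u)+\frac34r^2\le\mathcal L(\mathbf w^{k+1})$. Thus $r^2\le\frac78(r+\|\boldsymbol\delta^k\|)^2+\mathcal E_k$, which proves the second claim. ∎

### C. Proof of Theorem 1

Suppose each group mean has variance at most $V$. If $m+1$ group means lie within $r$ of the truth, then the robust mean lies within $3r$. The probability that this fails for some client is at most
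$$n(4V/r^2)^{m+1}\le(8V/r^2)^{m+1}.$$
Integrating the tail shows that the largest squared error has expectation at most $CV$. Therefore
$$\mathbb E\,\mathcal E_k\le\mathbb E\|\mathbf e^k\|_P^2+C\rho\big(\sigma_0\sqrt{\ell/b}+\sigma^2\ell/b\big).$$

Sum the first inequality of Lemma 2 and insert Lemma 1. Since $1/16<3/8$, the step lengths can be absorbed on the left. This bounds both $\sum_k\mathbb E\|\boldsymbol\delta^k\|^2$ and $\sum_k\mathbb E\,\mathcal E_k$ by $nK$ times the asserted rate. The second inequality of Lemma 2 then gives that rate.

The bound on $T^\star$ follows by taking $K\asymp L\Delta/\epsilon^2$ and using $K^{-2}\le\tau$ and $1/n\le\tau$. ∎

### D. Proof of Proposition 1

Run $\mathbf w^{k+1}=P(\mathbf w^k-\bar{\mathbf g}^k)$ with batch size $b$. Define $\mathbf y^0=\mathbf w^0$ and $\mathbf y^{k+1}=P(\mathbf w^k-\nabla F(\mathbf w^k))$. Put $\varepsilon_k=\|\mathbf w^k-\mathbf y^k\|$ and $\delta_k=\|\mathbf y^{k+1}-\mathbf y^k\|$. Then $\mathbb E\varepsilon_k^2\le n\tau_2\sigma^2/b$.

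The point $\mathbf y^{k+1}$ is a proximal gradient step from $\mathbf y^k$ with gradient error at most $5\varepsilon_k/4$. Hence
$$
\mathcal L(\mathbf y^{k+1})\le\mathcal L(\mathbf y^k)-\tfrac78\delta_k^2+\tfrac54\varepsilon_k\delta_k,\qquad\|\nabla\mathcal L(\mathbf y^{k+1})\|\le\tfrac54(\delta_k+\varepsilon_k).
$$
Strong convexity of the proximal objective gives $\|\nabla\mathcal L_\mu(\mathbf w)\|\le C(\|\nabla\mathcal L(\mathbf y)\|+\|\mathbf w-\mathbf y\|)$ for any $\mathbf w,\mathbf y$. Summing over $k$ yields $\mathbb E\,\mathcal S\le C(L\Delta/K+\tau_2\sigma^2/b)$ at a random iterate. ∎

## Appendix B: Proof of Lemma 3

Write $H_t=e^{-tQ}$ and $\bar H(t)=n^{-1}\operatorname{tr}H_t\in[1/n,1]$. Let $t_*$ maximize $t^{3/2}\bar H(t)$ on $(0,1]$. Set
$$h_*=\bar H(t_*),\qquad m_*=t_*^{3/2}h_*,\qquad s=4\varkappa/h_*,\qquad\beta=q^{-17}t_* .$$

**Property (a).** Splitting the integral at $1/n$ and $1$ gives
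$$\frac1n\operatorname{tr}P^{3/2}=\frac2{\sqrt\pi}\int_0^\infty t^{1/2}e^{-t}\bar H(t)\,dt\le C\ell m_* .$$
The left side is at least $(4q^{45})^{-3/2}\tau$, which proves (a).

**Property (b).** Since $H_t$ is positive semidefinite, the definition of $\varkappa$ gives
$$H_t(i,j)\le\varkappa\bar H(t/\varkappa)\le\varkappa^{5/2}m_*(t^{-3/2}+1).$$
Use $P=\int_0^\infty e^{-t}H_t\,dt$ and split at $t_*$. For every set $S$ with $|S|\le s$,
$$P(i,S)\le t_*+s\varkappa^{5/2}m_*(2t_*^{-1/2}+1)\le qt_*=q^{18}\beta .$$

**A partition with small cut.** Put $t_1=t_*/\varkappa$ and $\Upsilon_{io}=(H_{t_1/2}(i,o)-1/s)_+$. Each column of $\Upsilon$ has at most $s$ nonzero entries. Each row satisfies
$$\|\Upsilon_i\|^2\ge H_{t_1}(i,i)-2/s\ge h_*/(2\varkappa).$$
Convexity of $\bar H$ and maximality of $t_*$ give $-\bar H'(t_1)\le2\bar H(t_1/2)/t_1\le C\varkappa^{5/2}h_*/t_*$. Since $I-P_\beta\preceq\beta Q$,
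$$\sum_{i,j}(P_\beta)_{ij}\|\Upsilon_i-\Upsilon_j\|^2\le2\beta\operatorname{tr}(QH_{t_1})\le Cn\varkappa^{5/2}q^{-17}h_* .$$

Draw independent uniform pairs $(o,r)\in[n]\times[0,1]$. Assign each client $i$ to the first pair with $r<\Upsilon_{io}^2$. The resulting cells have size at most $s$. Clients $i$ and $j$ are separated with probability
$$\frac{\sum_o|\Upsilon_{io}^2-\Upsilon_{jo}^2|}{\sum_o\max\{\Upsilon_{io}^2,\Upsilon_{jo}^2\}}\le\frac{2\|\Upsilon_i-\Upsilon_j\|}{\|\Upsilon_i\|}.$$
By Cauchy–Schwarz, the expected value of $\operatorname{cut}_\beta$ is at most $Cn(\varkappa^{7/2}q^{-17})^{1/2}\le q^{-8}n/2$.

**Properties (c) and (d).** Among partitions with cells of size at most $s$, minimize
$$\operatorname{cut}_\beta+\tfrac12q^{-9}\sum_k|S_k|\ln|S_k| .$$
By the previous step the minimum is at most $q^{-8}n$, which gives (c).

Refining the minimizer by a coloring $f$ increases the first term by at most $\operatorname{cut}_\beta(f)$. It decreases the second by at least $\frac12q^{-9}\ln2$ for every client outside its cell's chosen color. Minimality gives (d). ∎

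## Appendix C: Proofs of Lemmas 4 and 5

### A. Proof of Lemma 4

We first show that, for any coefficients $|e_t|\le1$,
$$
\Big\|\sum_te_t\nabla_X\omega_t\Big\|+\Big\|\sum_te_t\nabla_X^2\omega_t\Big\|\le C . \tag{7}
$$
Let $r_j=(1-X_j)_+$, $\Sigma_t=\sum_{j\le t}r_j^3$, and $e_N=0$. Define
$$I_j^{(m)}=\sum_{t\ge j}(e_t-e_{t-1})\gamma^{(m)}(\Sigma_t),\qquad m=1,2.$$
Since $\Sigma_t$ is nondecreasing, summation by parts gives $|I_j^{(m)}|\le C$. Moreover, $I_j^{(m)}=0$ unless $\Sigma_j<1/8$.

The first derivatives of $\sum_te_t\omega_t$ are $-3r_j^2I_j^{(1)}$. Its second derivatives are
$$9r_j^2r_k^2I^{(2)}_{\max(j,k)}+6r_jI_j^{(1)}\mathbf 1\{j=k\}.$$
Since $\sum_{j:\Sigma_j<1/8}r_j^4\le1/8$, (7) follows. The calculation also shows that the $j$th first derivative vanishes unless $X_j>1/2$. Taking all $e_t=1$ bounds the first two derivatives of $\Gamma$. Taking random signs gives $\sum_t\|\nabla_X\omega_t\|^2\le C$.

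**Smoothness.** We have $|U_{ti}|\le Cqa^2$, $\|\nabla U_{ti}\|\le Cqa$, and $\|\nabla^2U_{ti}\|\le C$. By (7) and $X=x/a$, the Hessian of $\sum_t\omega_tU_{ti}$ has norm at most $Cq$. Thus $h_i$ is $Cq^{44}$-smooth.

Also $h_i(0)=0$, and $h_i$ is $B_0$-Lipschitz for some $B_0$ independent of $R,d_0,G$ and the hidden variables. Hence
$$|\zeta h_i|\le B_0\|u\|,\qquad\|\nabla(\zeta h_i)\|\le CB_0, \tag{8}$$
and the cutoff adds at most $CB_0/R$ to the Hessian bound. This proves smoothness for large $R$.

**Gap.** We have $f_i(0)=0$ and $f_i\ge-Nq^{88}a/2-Cqa^2$. The last two terms of (3) are nonnegative and vanish at $\mathbf u=0$. The gap bound follows from $N\ge a$.

**Noise.** Unbiasedness follows from linearity. By (7), the gradient noise in $h_i$ has variance at most $C(qa^2\nu^2+1/p)\le C\sigma_1^2/q$. Its value noise has variance at most $Ca^2\sigma_1^2/q$. For $R\ge a$, the cutoff changes these bounds only by constant factors. ∎

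### B. Proof of Lemma 5

By (3), the subgradient has blocks
$$\nabla f_i(u_i)+(Q\mathbf u)_i+\rho(\lambda_i-\lambda_i^0)\nabla F_i, \tag{9}$$
where $\lambda$ maximizes $\sum_i\lambda_iF_i$. By (8),
$$
\langle\nabla f_i,u_i\rangle=2\mathsf q(u_i)+O(B_0\|u_i\|),\qquad
\langle\nabla F_i,u_i\rangle=F_i-A_i(0)+\mathsf q(u_i)/\varpi_i+O(B_0\|u_i\|).
$$
The maximality of $\lambda$ and of $\lambda^0$ gives $\sum_i(\lambda_i-\lambda_i^0)(F_i-A_i(0))\ge0$. Taking the inner product of (9) with $\mathbf u$ therefore yields
$$\sqrt n\|\mathbf u\|\ge\sum_i\big(\mathsf q(u_i)-CB_0\|u_i\|\big).$$
Since $\mathsf q(u)\ge\|u\|^2/(2a)$, this proves $\|\mathbf u\|\le R_0$.

Take $R\ge R_0+\sqrt n$, so that the cutoff is inactive. Below, $C'$ denotes bounds independent of $G$ and the hidden variables. In particular, $|f_i|$, $\|\nabla f_i\|$ and $\|Q\mathbf u\|$ are at most $C'$.

In the soft case, for large $G$ the losses are ordered by $i$. Thus $\lambda=\lambda^0$.

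In the stiff case, put $\pi_i=\rho G|\lambda_i-\lambda_i^0|$ for nonspecial $i$. The $y_{k(i)}$ coordinate of (9) gives $\pi_i\le C'$. The $\xi_0$ coordinate gives $|\lambda_{o_2}-\lambda_{o_2}^0|\le C'/G$. The same bound holds at $o_3$, because
$$0\le\sum_i(\lambda_i-\lambda_i^0)F_i\le C'G-G^2|\lambda_{o_3}-\lambda_{o_3}^0| .$$
It then holds at $o_1$, since the weights sum to one.

Thus $\lambda_{o_1}$ is strictly between its bounds, and no weight has moved from one bound to the other. Consider exchanging a small amount of weight between $o_1$ and any $i\ne o_1,o_2$. Optimality of $\lambda$ gives
$$\iota_i(F_i-F_{o_1})\le0,\quad\text{with equality if }\lambda_i\ne\lambda_i^0 .$$
Since $|F_{o_1}|\le C'$, this forces $\lambda_{o_3}=\lambda^0_{o_3}$. For nonspecial $i$, it gives $c_i\le C'/G$, and $|c_i|\le C'/G$ whenever $\pi_i>0$. This proves (5).

Finally, the terms $\rho(\lambda_i-\lambda_i^0)\nabla f_i/\varpi_i$ have norm at most $C'/G$. Absorb them into the residual. In both cases, the $x$ and $v$ coordinates of (9) now give (4). ∎

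## Appendix D: Proof of Lemma 6

Suppose that at most $16q^{-46}n$ clients have $X_{iN}>1/2$. We show that most locks are open, and that this contradicts (4).

Let $\bar y_i=y_{i,k(i)}$ be the block of client $i$'s model that belongs to its own cell. Let $\boldsymbol\phi=\nabla_vh+\mathbf r_v$. At client $i$, this force has three parts: a key force on $\bar y_i$ with entries at most $a$ in absolute value, a lock force of norm at most $C$, and the residual.

By Lemma 3(b), the submatrix of $P$ on any cell has norm at most $q^{18}\beta$. Hence, for $f$ supported on $S_k$ and for any $y\in\mathbb R^n$,
$$
\|f\|_P^2\le q^{18}\beta\|f\|^2,\qquad\sum_{i\in S_k}y_i^2\le q^{18}\beta\|y\|_M^2 . \tag{10}
$$
The second inequality follows from the first by duality.

### Step 1: The own-cell coordinates are bounded

We claim that there are $\varepsilon_i\ge0$ with
$$\|\bar y_i\|_\infty\le\min\{2a,q^{20}\}+\varepsilon_i,\qquad\sum_i\varepsilon_i^2\le Cq^{-46}n . \tag{11}$$

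In the soft case, $\mathbf v=P\boldsymbol\phi$. The key contributes at most $aP(i,S_{k(i)})\le\min\{a,q^{19}\}$ to each entry of $\bar y_i$, and the lock contributes at most $C$. Take $\varepsilon_i=\|(P\mathbf r_v)_i\|$.

In the stiff case, (4) and (5) give $\|\mathbf v\|_M^2\le\|\boldsymbol\phi\|_P\|\mathbf v\|_M+n$. By (10), $\|\boldsymbol\phi\|_P^2\le Cq^{34}n$. Applying (10) again gives $\sum_i\bar y_i^2\le Cq^{52}\beta n\le Cq^{-48}n$. Take $\varepsilon_i=|\bar y_i|$.

### Step 2: Nearby clients are at the same stage

Write
$$\partial_{x_t}h_i=\chi'(x_{it})+\omega_{t-1}\Gamma(b_{t-1,i}\odot\operatorname{out}_i)\psi'(x_{it})+\varrho_{it},$$
where $\varrho_i$ collects the derivatives of the weights $\omega$. By the proof of (7), $\varrho_{it}=0$ unless $X_{it}>1/2$. By (7) and (11),
$$\|\varrho_i\|\le Ca^{-1}\max_t|U_{ti}|\le q^{22}+Cq\varepsilon_i .$$
Split $\varrho_i$ into two parallel vectors, of norms at most $q^{22}$ and $Cq\varepsilon_i$. Move the second into the residual. Then (4) becomes
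$$\mathbf X=P_a\mathbf D+\mathbf e,\qquad\|\mathbf e\|^2\le Cq^{-44}n .$$
The entries of $\mathbf D$ have three properties:

- $D_{it}\ge0$ always.
- $D_{it}\ge q^{44}/2$ if $|x_{it}|\ge1/2$, and in particular if $X_{it}>1/2$.
- $D_{it}\ge8$ if $\omega_{t-1}=1$ and the gate in lock $t-1$ equals $1$.

Let $E$ be the set of clients with $\|e_i\|>1/2$, or $\varepsilon_i>1$, or $X_{iN}>1/2$. Then $|E|\le Cq^{-44}n$.

Define the stage $t(i)$ as the least $t\ge0$ with $X_{i,t+1}\le1/2$, or as $N-1$ if there is none. For $i\notin E$,
$$(P_a\mathbf D)_{i,t(i)+1}\le1 . \tag{12}$$
Every client $j$ with $t(j)>t(i)$ has $D_{j,t(i)+1}\ge q^{44}/2$. So (12) gives $P_a(i,\{j:t(j)>t(i)\})\le2q^{-44}$ for $i\notin E$. By symmetry of $P_a$,
$$\operatorname{cut}_\beta(t(\cdot))\le\operatorname{cut}_1(t(\cdot))\le\operatorname{cut}_a(t(\cdot))\le Cq^{-44}n . \tag{13}$$

Let $t_k$ be a most frequent stage in $S_k$. Call $i$ *regular* if $i\notin E$, $t(i)=t_{k(i)}$, and $P_a(i,\{j:t(j)=t(i)\})\ge1/2$. By (13) and Lemma 3(d), at most $q^{-34}n$ clients are irregular.

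A regular client has $X_{it}\ge q^{44}/4-1/2\ge1$ for all $t\le t(i)$. Thus $\omega_{t(i)}=1$ there. By (11), it also has $\|\bar y_i\|_\infty\le3a$. Its key force is therefore exactly $a\theta_{k(i)}$, where from now on $\theta_k:=\theta_{t_k,k}$.

### Step 3: Most locks are open

We show that at least $n/2$ regular clients satisfy $b_{t(i),i}\odot\operatorname{out}_i(v_i)\ge\mathbf 1$.

**Soft case.** By Lemma 3(c) and $P\ge\beta P_\beta$, all but $2q^{-8}n$ clients have $aP(i,S_{k(i)})\ge q/2$. By Lemma 3(b),
$$\sum_iaP\big(i,S_{k(i)}\cap\{\text{irregular}\}\big)\le q^{-15}n .$$
So, for at least $n/2$ regular clients, the first bound holds and the summand in the second is at most $1$. At such a client, each entry of $\theta_{k(i)}\odot\bar y_i$ is at least $q/2-C\ge1$.

**Stiff case.** We compare $\mathbf v$ with the response of an ideal rectifier. Let $\boldsymbol\phi^*$ apply the force $a\theta_{k(i)}$ to $\bar y_i$ at every client. Let $V_l$ be the union of the cells in group $l$. Define
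$$
\pi_i^*=a(\theta_{k(i)})_+,\qquad y_k^*=-a(-\theta_k)_+P\mathbf 1_{S_k},\qquad z_l^*=\vartheta P(\pi^*\mathbf 1_{V_l}).
$$
Then
$$M\mathbf v^*=\boldsymbol\phi^*-(\pi_i^*\nabla c_i)_i,\qquad0\le z_{il}^*\le q^4,\qquad\sum_l\|z_l^*\|_M^2\le q^8n .$$
The key force differs from $\boldsymbol\phi^*$ only at irregular clients. By (10),
$$\|\boldsymbol\phi-\boldsymbol\phi^*\|_P^2\le Ca^2q^{18}\beta\,q^{-34}n+Cn\le Cn .$$

We next adjust $\mathbf v^*$ so that it nearly satisfies complementary slackness. Put $\varphi_k=P_\beta\mathbf 1_{S_k}$. Then $\sum_k\varphi_k=\mathbf 1$ and $\|\varphi_k\|_M^2\le|S_k|/\beta$. Obtain $\mathbf v^\circ$ from $\mathbf v^*$ by setting $y_k^\circ=\vartheta\,\varphi_k\odot z_{l(k)}^*$ for each cell with $\theta_k>0$. Clearly $c_i(v_i^\circ)\le0$ for all $i$. Lemma 3(c) gives
$$-\sum_i\pi_i^*c_i(v_i^\circ)\le a\vartheta q^4\sum_i\big(1-\varphi_{k(i)}(i)\big)\le n .$$
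On each edge, use $(\varphi_iz_i-\varphi_jz_j)^2\le2z_j^2(\varphi_i-\varphi_j)^2+2\varphi_i^2(z_i-z_j)^2$. Since $\sum_k\varphi_k(i)^2\le1$,
$$\|\mathbf v^\circ-\mathbf v^*\|_M^2\le2\vartheta^2\Big(q^8\sum_k\|\varphi_k\|_M^2+\sum_l\|z_l^*\|_M^2\Big)\le4n .$$

Subtract the equations for $\mathbf v$ and $\mathbf v^*$, and take the inner product with $\mathbf v-\mathbf v^\circ$. By (5) and the bounds above, the multipliers contribute
$$-\sum_i(\pi_i-\pi_i^*)\big(c_i(v_i)-c_i(v_i^\circ)\big)\le3n .$$
Therefore
$$\|\mathbf v-\mathbf v^\circ\|_M^2\le\big(\|\boldsymbol\phi-\boldsymbol\phi^*\|_P+\|\mathbf v^\circ-\mathbf v^*\|_M\big)\|\mathbf v-\mathbf v^\circ\|_M+3n .$$
It follows that $\|\mathbf z-\mathbf z^*\|^2\le Cn$. So all but $Cn/q^2$ clients have $\|z_i-z_i^*\|\le q/2$.

Finally, writing $\theta_{t(i),\cdot}$ for the key vector of stage $t(i)$,
$$\big|z_{il}^*-q^4Z_{il}(\theta_{t(i),\cdot})\big|\le q^4P\big(i,\{j:t_{k(j)}\ne t(i)\}\big).$$
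By (13) and the bound on irregular clients, the right side sums over $i$ to at most $2q^{-30}n$. Together with (1), this shows that at least $n/2$ regular clients satisfy
$$b_{t(i),l}(z_{il}-q^3m)\ge q-q/2-1\ge1\quad\text{for all }l .$$

### Step 4: Contradiction

Let $O$ be the set of clients found in Step 3. Each $j\in O$ has $D_{j,t(j)+1}\ge8$. Moreover,
$$\sum_{i\notin E}P_a\big(i,\{j\in O:t(j)=t(i)\}\big)\ge|O|-|E|-\operatorname{cut}_a(t(\cdot))\ge n/4 .$$
Hence some $i\notin E$ has $(P_a\mathbf D)_{i,t(i)+1}\ge2$. This contradicts (12). ∎

## Appendix E: Proofs of Lemma 7 and Theorem 2

### A. Proof of Lemma 7

**An ideal experiment.** The experiment has a level $t$, initially zero. At level $t$, it answers queries using the noisy version of
$$h_i^{(t)}=\sum_{j\le t}\chi(x_j)+\sum_{j<t}\omega_jU_{ji}+\Omega_tU_{ti}$$
in place of $h_i$. A query *succeeds* if its Bernoulli variable equals $1$ and its readout has the signs $b_{ti}$. After an iteration containing a success, reveal $J_{t+1}$ and the keys and passwords of stage $t$, and increase the level. Stop at level $N$.

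For an unsuccessful query, lock $t$ has zero value and gradient. The answer then depends only on revealed variables, fresh noise, and one noisy copy of $\theta_{t,k(i)}$.

The functions $h_i^{(t)}$ and $h_i$, and their noisy versions, have equal values and gradients whenever $|x_j|\le1/4$ for all $j>t$. Both are cut off when $\|u\|>2R$. A vector of norm at most $2R$ has at most $64R^2$ entries exceeding $1/4$ in absolute value. In the ideal experiment, every unrevealed $J_j$ is uniform given the past.

Treat the output as one more round of queries. With $T$ iterations, the probability that some query of norm at most $2R$ has $|x_j|>1/4$ at an unrevealed index is at most $64R^2nN(T+1)/d_0$. This is at most $1/4$ for large $d_0$. Outside this event, the real and ideal experiments agree. It remains to show that, with probability at least $1/2$, level $N$ is not reached.

**Guessing a password.** Condition on the past at the start of level $t$. In the next $T_0$ iterations, each entry of $\theta_t$ is observed at most $sT_0$ times. The sample means are sufficient statistics, with Gaussian noise of variance at least $\nu^2/(sT_0)\ge q$. We claim that any rule guesses a given client's password with probability at most $1/(2n)$.

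In the soft case, the $q$ bits and their observations are independent. Each bit can be guessed with probability at most $0.6$, and $0.6^q\le1/(2n)$.

In the stiff case, let $V\ge q$, and let $\delta_j$ be the difference between the $j$th moments of $\nu_+$ and $\nu_-$. The Hermite expansion and Cauchy–Schwarz give
$$
\operatorname{TV}\big(\nu_+*\mathcal N(0,V),\,\nu_-*\mathcal N(0,V)\big)\le\frac12\Big(\sum_{j>q}\frac{\delta_j^2}{V^jj!}\Big)^{1/2}\le e^{-q}.
$$
Summing over cells and allowing for the conditioning on (1), the observation laws under any two passwords differ by at most $(n+2)e^{-q}$. The guessing probability is therefore at most $2^{-q}+(n+2)e^{-q}\le1/(2n)$.

**Duration of a level.** Run the algorithm for $T_0$ iterations with lock $t$ omitted. This run has the same queries as the ideal experiment, up to and including the first success. Each query is a function of the Gaussian observations and of independent randomness. Its own Bernoulli variable is independent of both the query and the password.

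The probability of any success is thus at most $nT_0p/(2n)\le1/2$. So each level lasts more than $T_0$ iterations with conditional probability at least $1/2$. By comparison with $\operatorname{Binomial}(N,1/2)$, with probability at least $1/2$ it takes more than $NT_0/2$ iterations to reach level $N$. ∎

### B. Proof of Theorem 2

Set $\upsilon=2q^{23}\epsilon$ and $\varrho=q^{45}\upsilon/L$. Use the losses $\upsilon\varrho F_i(\cdot/\varrho)$ and the initial point $\varrho\mathbf w^0$. These losses are $L$-smooth, and the correspondingly rescaled regularizer is $\frac\alpha2\langle\mathbf w,L_{\mathcal G}\mathbf w\rangle$. Choose
$$\sigma_1=\sigma/\upsilon,\qquad N=\big\lfloor\Delta/(\upsilon\varrho q^{88}a)\big\rfloor .$$
By (2) and (6), we have $N\ge a$, $T_0\ge1$, and $\upsilon\varrho a\sigma_1\le\sigma_0$. Lemma 4 then verifies Assumptions 1 and 2.

In the units of the construction, the Moreau parameter is $1/(4q^{45})\le1$. Suppose the event of Lemma 7 holds and the envelope gradient at the output has norm at most $q^{-23}\sqrt n$. The proximal point $\mathbf u$ then satisfies the hypothesis of Lemma 5, and $\|\mathbf u-\widehat{\mathbf u}\|\le q^{-23}\sqrt n$.

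Thus $\|\widehat{\mathbf u}\|\le R$, and so $|\hat x_{iN}|\le1/4$ for every $i$. At most $16q^{-46}n$ clients can then have $X_{iN}>1/2$ at the proximal point. This contradicts Lemma 6.

In the original units, therefore, $\mathcal S(\widehat{\mathbf w})>4\epsilon^2$ with probability at least $1/4$. Hence, for every algorithm using at most $NT_0/2$ iterations, some choice of the hidden variables gives $\mathbb E\,\mathcal S(\widehat{\mathbf w})>\epsilon^2$. By (2),
$$
T^\star(\epsilon)\ge\frac{NT_0}2\ge q^{-C}\,\frac{L\Delta\sigma^2}{a^3s\,\epsilon^4}\ge(\varkappa\ell)^{-C}\,\tau\,\frac{L\Delta\sigma^2}{\epsilon^4}.\qquad∎
$$
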